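\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\T}{^{\rm T}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bth}{\hat{\bm{\theta}}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bg}{{\bf g}}
\newcommand{\be}{{\bf e}}
\newcommand{\bd}{{\bf d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f_\ast}

\begin{document}

\title{Proximal Gradient Descent Solves Weakly Convex Sparse Logistic Regression Globally for Arbitrary Labels}
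\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression with a weakly convex sparsity inducing regularizer is a
nonconvex problem whose objective need not be coercive. We determine when plain
proximal gradient descent, started at zero, solves it globally. The features are
random and may be correlated, and the regularization parameter is at least of the
usual order. Nothing is assumed about the labels: the results hold for all
labelings at once. Let $\fs$ be the optimal value and $\mu$ the nonconvexity
parameter, both per sample. If $\fs\ge C\mu^{1/3}$, there is a unique global
minimizer, and every other critical point has value above $c\fs^4/\mu$.
Proximal gradient descent then converges linearly to the minimizer, and its
unmodified Nesterov acceleration converges at the rate $O(1/k^2)$. With no
condition on $\fs$, proximal gradient descent reaches the value $O(\fs+\mu)$.
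Examples show that the threshold $\mu^{1/3}$, the level $\fs^4/\mu$ and the
additive term $\mu$ are all optimal up to constants. No side constraint,
continuation or warm start is used.
\end{abstract}

\section{Introduction}

Logistic regression fits a linear classifier to samples
$(\bx_i,y_i)\in\reals^d\times\{0,1\}$, $i=1,\ldots,N$. With $b_i=2y_i-1$ and
$\ell(z)=\log(1+e^{-z})$, its loss is
\[
l(\bt)=\sum_{i=1}^N \ell(b_i\bx_i\T\bt).
\]
When $d\ge N$, as we assume throughout, a regularizer is needed to select
features. The $\ell_1$ norm does so but shrinks large coefficients. Nonconvex
penalties such as SCAD \cite{FanLi} and the minimax concave penalty (MCP)
\cite{Zhang2010} were introduced to remove this bias.

Shen and Gu \cite{ShenGu} studied the unconstrained problem
\begin{equation}\label{main}
\mbox{minimize}\quad l(\bt)+\beta\sum_{j=1}^d F(\theta_j),
\end{equation}
where $F$ is a weakly convex sparsity inducing function with nonconvexity
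parameter $\zeta$ (Definition~\ref{def}). They proved that \eqref{main} is
nonconvex when $d>N$, gave local optimality conditions, and showed that limit
points of proximal gradient descent, if there are any, are critical. They also
used Nesterov acceleration and left its convergence open.

This leaves the question of whether these algorithms solve \eqref{main}.
Problems of this type are strongly NP-hard for worst-case data \cite{ChenGe}.
Moreover, for bounded $F$, every separating hyperplane gives a ray on which the
objective stays bounded. Existing positive results therefore assume a sparse
true parameter, and they add a norm constraint or modify the algorithm.
We show that none of this is needed. For random features, the outcome is
governed by how the optimal value compares with the nonconvexity.

\subsection{Contribution and outline}

We divide \eqref{main} by $N$ and write its objective as $f=L+P$, where
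\[
L=\frac lN,\qquad P(\bt)=\sum_j p(\theta_j),\qquad p=\frac{\beta F}{N}.
\]
The three relevant numbers are
\[
\lambda=\frac{\beta F'_+(0)}{N},\qquad \mu=\frac{\beta\zeta}{N},\qquad
\fs=\inf f\in[0,\log 2].
\]
Suppose that the features follow a well-conditioned distribution
(Assumption~\ref{ass}) and that $\lambda$ is at least of order
$\sqrt{(\log d)/N}$; condition \eqref{tuning} below is slightly weaker.
The following hold with probability at least $1-1/d$, simultaneously for all
$2^N$ labelings.
\begin{itemize}
\item If $\fs\ge C\mu^{1/3}$, then \eqref{main} has a unique global minimizer,
and it is the only critical point of value at most $c\fs^4/\mu$.
This is proved in section~\ref{sec:global}.
\item Under the same condition, proximal gradient descent from $\bf 0$ converges
linearly to this minimizer. The accelerated method of \cite{ShenGu} converges to
it too, with the error bound of the convex case up to a factor of two.
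For every value of $\fs$, proximal gradient descent reaches $O(\fs+\mu)$.
This is proved in section~\ref{sec:method}.
\end{itemize}
Section~\ref{sec:specific} treats MCP. In a sparse logistic model with $K$
active features, both algorithms return the oracle estimator from
$O(K\log d)$ samples, and that estimator is the global minimizer. We also show
there that the orders $\mu^{1/3}$, $\fs^4/\mu$ and $\fs+\mu$ cannot be improved.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm,
$\|\bv\|_0$ for the number of nonzero entries, and $\bv_T$ for the restriction
of $\bv$ to an index set $T$. Let ${\bf X}=(\bx_1,\ldots,\bx_N)$,
$\sigma(z)=1/(1+e^{-z})$, and
\[
\|\bv\|_N^2=\frac1N\sum_i(\bx_i\T\bv)^2,\qquad
D(\bu,\bt)=L(\bu)-L(\bt)-\nabla L(\bt)\T(\bu-\bt)\ge0 .
\]
The letters $c,C$ denote positive constants that depend only on the number
$\kappa$ in Assumption~\ref{ass}. They may change from line to line unless they
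carry a subscript.

\section{Related works}

\subsection{Nonconvex regularized estimation}

Loh and Wainwright \cite{LW15} show that all critical points inside an $\ell_1$
type ball are close to a sparse true parameter. In \cite{LW17} they prove that
the critical point of the constrained problem is unique, which for generalized
linear models uses a sample size of order $K^3\log d$. Other guarantees rely on
following a regularization path \cite{WLZ} or on starting from an $\ell_1$
solution \cite{FXZ,FLSZ}. For least squares, Zhang and Zhang \cite{ZZ} identify
the global solution with the unique sparse local solution, and Liu et al.\
\cite{LYLY} bound the error of local solutions that have a small objective
value. Fan and Lv \cite{FanLv} study global optimality of penalized likelihood
in low dimension and on unions of coordinate subspaces.

The high-dimensional guarantees in these works are anchored at a sparse true
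parameter. Without one, exact solutions have been computed by mixed integer
programming \cite{LYL}. Iterative hard thresholding \cite{JTK} needs no true
parameter, but it competes only with vectors sparser than its output. We know of
no earlier result in which a first order method finds the exact global minimizer
of \eqref{main} for arbitrary labels.

We take two ideas from this literature. One is to offset weak convexity by
restricted curvature \cite{Zhang2010,LW15}. The other is to count large gradient
entries through sparse eigenvalues \cite{BRT,WLZ}.

\subsection{Logistic loss with random features}

Chardon, Lerasle and Mourtada \cite{CLM} obtain sharp bounds for the
unregularized estimator. They derive curvature from the samples near the
decision boundary, as we do in Lemma~\ref{lem:curv}. Bounds on two-dimensional
marginals, and comparison with a rescaled classifier, are standard in agnostic
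learning of halfspaces \cite{DKTZ,Ji}. In well-specified Gaussian models,
\cite{CM} analyzes unregularized gradient descent and \cite{MM} analyzes binary
iterative hard thresholding.

\subsection{Accelerated methods}

Our analysis of acceleration uses the Lyapunov function of Beck and Teboulle
\cite{BT}. Nonconvex versions of their method typically add a safeguard
\cite{LiLin}, restrict the momentum \cite{WCP}, or use another parameter
schedule \cite{YAB}, and their conclusions concern critical points.

\subsection{Weakly convex sparsity inducing functions}

\begin{definition}[\cite{ChenGu,ShenGu}]\label{def}
A nonzero even function $F$ with $F(0)=0$ is weakly convex and sparsity inducing,
with parameter $\zeta>0$, if $F(t)+\zeta t^2$ is convex and, on $(0,\infty)$,
$F(t)$ is nondecreasing and $F(t)/t$ is nonincreasing.
\end{definition}

Let $\partial p(t)$ be the subdifferential of $p(t)+\mu t^2$, shifted by
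$-2\mu t$, and define $\partial P$ coordinatewise. A point $\bt$ is
\emph{critical} if $-\nabla L(\bt)\in\partial P(\bt)$. Every local minimizer is
critical. Put $\tau=\lambda/(2\mu)$. For $g\in\partial p(t)$ and $a\ge0$, the
definition gives
\begin{gather}
\lambda|t|-\mu t^2\le p(t)\le\lambda|t|,\qquad
p(t)\ge\tfrac\lambda2\min(|t|,\tau),\qquad
p(at)\le\max(1,a)\,p(t),\label{p1}\\
p(u)\ge p(t)+g(u-t)-\mu(u-t)^2,\label{p2}\\
\lambda-2\mu|t|\le|g|\le p(t)/|t|\qquad(t\ne0).\label{p3}
\end{gather}

\section{Global optimality with weakly convex regularization}
\label{sec:global}

\subsection{Features and choice of the regularization parameter}

\begin{assumption}\label{ass}
We have $d\ge N\ge2$, and the $\bx_i$ are independent copies of a random vector
$\bx$. For some $\kappa\ge1$ and every orthonormal pair $\be,\bg$, the vector
$(\bx\T\be,\bx\T\bg)$ has a density that is at most
$\kappa e^{-\|\bz\|^2/\kappa}$ at each $\bz\in\reals^2$, and at least $1/\kappa$
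on $[-1,1]^2$.
\end{assumption}

This covers every centered Gaussian vector whose covariance eigenvalues lie
between two positive constants. No incoherence is required. For a large constant
$A$ depending only on $\kappa$, we assume throughout that
\begin{equation}\label{tuning}
\lambda\le1,\qquad \mu\le\frac14,\qquad
N\lambda^2\ge A\log\Big(e\min\Big\{d,\frac{d}{N\mu}\Big\}\Big).
\end{equation}
If $\mu$ is fixed and $d=O(N)$, this allows $\lambda$ of order $N^{-1/2}$.

The next lemma is the only use of randomness in sections~\ref{sec:global}
and~\ref{sec:method}.

\begin{lemma}\label{lem:design}
There is $\kappa_1\ge1$, depending only on $\kappa$, such that the following
holds with probability at least $1-1/d$. Let $1\le m\le d$ and
$\kappa_1m\log(ed/m)/N\le s\le1$. Let $\be$ be a unit vector and
$\bg\perp\be$, both supported in one set of $m$ coordinates. Then
\begin{enumerate}
\item[(a)] $\|\be\|_N^2\le\kappa_1$;
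\item[(b)] at most $\kappa_1sN$ samples satisfy $|\bx_i\T\be|\le s$;
\item[(c)] at least $sN/\kappa_1$ samples satisfy $s/2\le\bx_i\T\be\le s$ and
$\bx_i\T\bg\ge\|\bg\|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m$ for which the range of $s$ is nonempty. Then $m\le N$, and
$m\log(ed/m)\ge\log(ed)$.

Since $\E\exp((\bx\T\be)^2/2\kappa)\le C$, each fixed $\be$ has
$\|\be\|_N^2\le C$ with probability at least $1-e^{-N}$. A union bound over
$1/2$-nets with $\binom dm5^m$ points in total gives (a). For large $\kappa_1$
it fails with probability at most $1/(2d^2)$.

For (b) and (c) we use the relative Vapnik--Chervonenkis inequalities
\cite[Theorem 5.1]{BBL}. Suppose that a class of sets cuts out at most
$\mathcal S$ subsets of any $2N$ points, and let $V=\log(4\mathcal S/\delta)$.
With probability at least $1-2\delta$, the probability $\pi$ and the empirical
frequency $\hat\pi$ of every set in the class satisfy
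\begin{equation}\label{vc}
\pi/2-2V/N\le\hat\pi\le2\pi+4V/N .
\end{equation}
Our sets are intersections of at most three halfspaces in $m$ coordinates. By
Sauer's lemma, $\mathcal S\le\binom dm(2eN/(m+1))^{3(m+1)}$. With
$\delta=1/(4d^2)$ we get $V/N\le Cs/\kappa_1$. The set in (b) has $\pi\le Cs$,
and the set in (c) has $\pi\ge s/(4\kappa)$. So (b) and (c) hold for large
$\kappa_1$. A union bound over $m$ finishes the proof.
\end{proof}

From now on we work on this event, which does not depend on the labels, on $F$
or on $\beta$. We use an auxiliary constant $M$. It is chosen large after all the
constants $c,C$, which do not depend on it, and $A$ is chosen last.

Under \eqref{tuning}, statements (a)--(c) hold whenever
\begin{equation}\label{admissible}
\mu/M^2\le s\le1,\qquad m\le M^2s/\lambda^2 .
\end{equation}
Indeed, let $Q=N\lambda^2\ge A$ and $\bar m=M^2sN/Q\le d$. The function
$m\log(ed/m)$ is increasing on $(0,d]$, so
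\[
m\log\frac{ed}m\le\bar m\min\Big\{\log(ed),\log\frac{edQ}{N\mu}\Big\}
\le M^2sN\Big(\frac1A+\frac{\log Q}Q\Big)\le\frac{sN}{\kappa_1}.
\]

Let $m_1=\lfloor M^2/\lambda^2\rfloor$. Sort the entries of any $\bv$ by
magnitude, cut them into blocks of size $m_1$, and apply (a) to each block.
This gives $\|\bv\|_N\le\sqrt{\kappa_1}(\|\bv\|+\|\bv\|_1/\sqrt{m_1})$, and hence
\begin{equation}\label{shell}
\|\bv\|_N^2\le2\kappa_1\|\bv\|^2+4\kappa_1\lambda^2\|\bv\|_1^2/M^2 .
\end{equation}

Write $\bt=\bt^\sharp+\bt^\flat$, where $\bt^\sharp$ keeps the entries of
magnitude above $\lambda/M$. If $P(\bt)\le\eps\le2$, then
$\sum_j\min(|\theta_j|,\tau)\le2\eps/\lambda$ by \eqref{p1}. Since
$\lambda/M\le\tau$, this and \eqref{shell} give
\begin{equation}\label{split}
\|\bt^\sharp\|_0\le\frac{2M\eps}{\lambda^2},\qquad
\|\bt^\flat\|^2\le\frac{2\eps}M\le1,\qquad
\|\bt^\flat\|_N^2\le\frac{8\kappa_1\eps}M .
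\end{equation}
In particular, $|\bx_i\T\bt^\flat|>1$ for at most $8\kappa_1\eps N/M$ samples.

\subsection{Geometry of the sublevel sets}

At objective level $\eps$, the natural length of a parameter is $1/\eps$. The
first lemma says that shortening a parameter to this length costs little. Let
$C_1=224\kappa_1$.

\begin{lemma}\label{lem:scale}
Let $\mu\le\eps\le1$ and $\bu=t\bt$ with $0<t\le1$. If $P(\bu)\le\eps$ and
$\|\bu\|=C_1/\eps$, then $L(\bu)\le tL(\bt)+\eps/8$.
\end{lemma}

\begin{proof}
From $\ell(z)=\max(-z,0)+\ell(|z|)$ we get
$\ell(tz)\le t\ell(z)+e^{-|tz|}$. So it suffices to bound the average of
$e^{-|\bx_i\T\bu|}$ by $\eps/8$.

By \eqref{split}, $\rho=\|\bu^\sharp\|$ lies in $[C_1/(2\eps),C_1/\eps]$. For
each integer $k\ge1$, at most $\kappa_1kN/\rho$ samples have
$|\bx_i\T\bu^\sharp|\le k$. This is trivial for $k>\rho$. Otherwise it is (b)
with $s=k/\rho$, which satisfies \eqref{admissible} when $M\ge2C_1$. Treating the
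samples with $|\bx_i\T\bu^\flat|>1$ separately, we bound the average by
\[
\frac{8\kappa_1\eps}M+\sum_{k\ge1}e^{2-k}\frac{\kappa_1k}\rho
\le\frac\eps{16}+\frac{7\kappa_1}\rho\le\frac\eps8. \qedhere
\]
\end{proof}

The second lemma says that parameters with a small objective value are long and
nearly parallel. Let $C_2=76\kappa_1$.

\begin{lemma}\label{lem:align}
Let $\mu\le\eps\le1/C_2$ and $f(\bt),f(\bu)\le\eps$. Then
$\|\bt\|,\|\bu\|\ge1/(C_2\eps)$, and the angle between $\bt$ and $\bu$ is at most
$C_2\eps$.
\end{lemma}

\begin{proof}
As $\ell(2)>1/8$, at most $8\eps N$ samples have $b_i\bx_i\T\bt\le2$. By
\eqref{split}, $b_i\bx_i\T\bt^\sharp>1$ for all but $9\eps N$ samples. The same
holds for $\bu^\sharp$, which is therefore nonzero.

Let $\be=\bu^\sharp/\|\bu^\sharp\|$, write $\bt^\sharp=a\be-\bg$ with
$\bg\perp\be$, and take $s=19\kappa_1\eps$. Condition \eqref{admissible} holds,
so (c) provides at least $19\eps N$ samples. For one of them both margins exceed
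$1$. This sample has $\bx_i\T\be>0$, so $b_i=1$, and
\[
1<\bx_i\T\bt^\sharp\le\max(a,0)\,s-\|\bg\|/2 .
\]
Hence $a\ge(1+\|\bg\|/2)/s$. It follows that $\|\bt^\sharp\|\ge1/s$ and that the
angle between $\bt^\sharp$ and $\bu^\sharp$ is at most $2s$. By symmetry
$\|\bu^\sharp\|\ge1/s$. Adding the orthogonal parts $\bt^\flat$ and $\bu^\flat$,
of norm at most $1$, turns each vector by at most $s$. Finally $4s=C_2\eps$.
\end{proof}

The third lemma gives curvature $\eps^3$ in nearly sparse directions. Let
$B=48C_1$.

\begin{lemma}\label{lem:curv}
There is $c_1>0$ with the following property. Let $\mu\le\eps\le1$,
$P(\bt)\le2\eps$, $\|\bt\|\le B/\eps$ and $|T|\le B\eps/\lambda^2$. If
\begin{equation}\label{cone}
\lambda\|\bv_{T^c}\|_1<c_1\eps^2\|\bv\|,
\end{equation}
then
\begin{align}
D(\bt+\bv,\bt)&\ge c_1\min\{\eps^3\|\bv\|^2,\ \eps^2\|\bv\|\},\label{D1}\\
D(\bt,\bt+\bv)&\ge c_1\min\{\eps^3\|\bv\|^2,\ \eps\}.\label{D2}
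\end{align}
\end{lemma}

\begin{proof}
Let $W=\|\bv_{T^c}\|_1$. Write $\bv=\bv'+\bv''$, where $\bv'$ keeps the entries
in $T$ and those of magnitude above $\lambda^2W/\eps$. Then
$\|\bv'\|_0\le(B+1)\eps/\lambda^2$ and $\|\bv''\|^2\le\lambda^2W^2/\eps$. By
\eqref{shell} and \eqref{cone},
\[
\|\bv''\|^2+\|\bv''\|_N^2\le Cc_1^2\eps^3\|\bv\|^2 .
\]
In particular $\|\bv'\|\ge\|\bv\|/2$ for small $c_1$.

Let $\be$ be a unit vector parallel to $\bt^\sharp$, or to $\bv'$ if
$\bt^\sharp={\bf 0}$. Choose its sign so that $\bv'=a\be+\bg$ with $a\ge0$ and
$\bg\perp\be$. These vectors use at most $(4M+B+1)\eps/\lambda^2$ coordinates,
so $s=\eps/B$ satisfies \eqref{admissible}. By (c), at least $sN/\kappa_1$
samples have
\[
|\bx_i\T\bt^\sharp|\le1,\qquad
\bx_i\T\bv'\ge(as+\|\bg\|)/2\ge s\|\bv\|/4 .
\]
Discard those with $|\bx_i\T\bt^\flat|>1$ or $|\bx_i\T\bv''|>s\|\bv\|/8$. By
Markov's inequality this removes at most $C(1/M+c_1^2)\eps N$ samples. For large
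$M$ and small $c_1$, at least $sN/(2\kappa_1)$ samples remain. For each of them,
$z=b_i\bx_i\T\bt$ and $w=|\bx_i\T\bv|$ satisfy $|z|\le2$ and $w\ge s\|\bv\|/8$.

Such a sample contributes
\[
\frac1N\int_0^w(w-t)\,\ell''(z\pm t)\,dt
\qquad\mbox{and}\qquad
\frac1N\int_0^wt\,\ell''(z\pm t)\,dt
\]
to the left sides of \eqref{D1} and \eqref{D2}. Since $\ell''\ge c$ on $[-3,3]$,
these are at least $c\min(w^2,w)/N$ and $c\min(w^2,1)/N$. All other samples
contribute nonnegative terms. Summing and decreasing $c_1$ proves the lemma.
\end{proof}

\subsection{Global optimality condition}

\begin{theorem}\label{thm:global}
There are constants $C_\ast$ and $c_\ast$ such that, on the event of
Lemma~\ref{lem:design}, the following holds for every labeling and every
regularizer satisfying \eqref{tuning}. If
\begin{equation}\label{threshold}
\fs^3\ge C_\ast\mu ,
\end{equation}
then $f$ has a unique global minimizer $\bth$. It satisfies
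$\|\bth\|\le C/\fs$ and $\|\bth\|_0\le C\fs/\lambda^2$. The set
$\{f\le c_\ast\fs^4/\mu\}$ is compact, and $\bth$ is its only critical point.
\end{theorem}

\begin{remark}
If $\mu\le c_\ast\fs^4$ as well, this set contains $\{f\le f({\bf 0})\}$. Then
any descent method that starts at $\bf 0$ and has critical limit points converges
to $\bth$. For larger $\mu$ there can be other local minima below $f({\bf 0})$,
and section~\ref{sec:method} shows that the proximal gradient methods avoid them.
\end{remark}

\begin{proof}
Write $\eps=\fs$, so that $\mu\le\eps\le1$. We choose $c_\ast$ small and then
$C_\ast\ge2/c_\ast$ large.

\emph{Step 1: sublevel sets are bounded.} We claim that
\begin{equation}\label{bounded}
f(\bt)\le E,\quad \eps\le E\le c_\ast\eps^4/\mu
\qquad\Longrightarrow\qquad \|\bt\|\le16C_1E/\eps^2 .
\end{equation}
Otherwise $t=C_1/(\eps\|\bt\|)<\eps/(16E)$. By \eqref{p1}, the entries of $\bt$
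of magnitude at most $\tau$ have $\ell_1$ norm at most $2E/\lambda$, and there
are at most $4\mu E/\lambda^2$ other entries. Therefore
\[
P(t\bt)\le\lambda t\|\bt\|_1\le2tE+2\sqrt{\mu E}\,t\|\bt\|
\le\frac\eps8+2C_1\sqrt{c_\ast}\,\eps\le\frac\eps4 .
\]
Lemma~\ref{lem:scale} gives $L(t\bt)\le tE+\eps/8\le\eps/4$. So $f(t\bt)<\fs$,
a contradiction.

Taking $E=2\eps$ shows that a minimizer $\bth$ exists. Taking $E=\eps$ gives
$\|\bth\|\le B/(3\eps)$.

\emph{Step 2: few coordinates are nearly active.} Let
\[
T=\{j:\hat\theta_j\ne0\}\cup\{j:|\nabla L(\bth)_j|\ge\lambda/2\}.
\]
Let $S$ consist of at most $m_1$ indices from the second set. By (a) and
$(\ell')^2\le\ell$,
\[
\frac{|S|\lambda^2}4\le\|\nabla L(\bth)_S\|^2
\le\frac{\kappa_1}N\sum_i\ell'(b_i\bx_i\T\bth)^2\le\kappa_1\eps .
\]
Since $4\kappa_1\eps/\lambda^2<m_1$, the whole second set has at most
$4\kappa_1\eps/\lambda^2$ elements. By \eqref{p3} it contains every $j$ with
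$0<|\hat\theta_j|\le\tau/2$. By \eqref{p1}, at most $8\mu\eps/\lambda^2$ entries
are larger than this. Hence $|T|\le B\eps/\lambda^2$.

\emph{Step 3: growth around $\bth$.} Let $\bt=\bth+\bh$ and
$W=\|\bh_{T^c}\|_1$. On $T$ apply \eqref{p2} with the subgradient
$-\nabla L(\bth)$, and off $T$ apply the first inequality of \eqref{p1}. This
gives
\[
f(\bt)-\fs\ge D(\bt,\bth)+\tfrac12\lambda W-\mu\|\bh\|^2 .
\]
Put $\Gamma=c_1\min\{\eps^3\|\bh\|^2,\eps^2\|\bh\|\}$. If \eqref{cone} holds for
$\bh$, then $D(\bt,\bth)\ge\Gamma$ by \eqref{D1}. If it fails, then
$\lambda W\ge\Gamma$. In both cases
$f(\bt)-\fs\ge\lambda W/4+\Gamma/4-\mu\|\bh\|^2$.

Suppose that $\|\bh\|\le c_1\eps^2/(12\mu)$. For $C_\ast\ge12/c_1$ we then have
$\mu\|\bh\|^2\le\Gamma/12$, so
\begin{equation}\label{growth0}
f(\bt)-\fs\ge\tfrac14\lambda W+\tfrac16\Gamma\ge2\mu\|\bh\|^2 .
\end{equation}
For large $C_\ast$ this range contains the ball $\|\bh\|\le B/\eps$. With
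$c_2=c_1/(6B)$ we record for later use that
\begin{equation}\label{growth}
f(\bt)-\fs\ge\tfrac14\lambda\|\bt_{T^c}\|_1+c_2\eps^3\|\bt-\bth\|^2
\qquad\mbox{if }\|\bt-\bth\|\le B/\eps .
\end{equation}

\emph{Step 4: uniqueness.} Let $\bt$ be critical with
$f(\bt)\le c_\ast\eps^4/\mu$. By \eqref{bounded},
$\|\bh\|\le32C_1c_\ast\eps^2/\mu$, so \eqref{growth0} applies for small $c_\ast$.
On the other hand, convexity of $L$ and \eqref{p2} at the critical point $\bt$
give $f(\bt)-\fs\le\mu\|\bh\|^2$. Hence $\bh={\bf 0}$.
\end{proof}

\section{Proximal gradient methods}
\label{sec:method}

Fix a stepsize $0<\alpha\le\min\{1,4N/\|{\bf X}\|^2\}$ and let
\[
\Pi(\bt)=\prox_{\alpha P}\big(\bt-\alpha\nabla L(\bt)\big),\qquad
\prox_{\alpha P}(\bv)=\arg\min_{\bu}\ \alpha P(\bu)+\tfrac12\|\bu-\bv\|^2 .
\]
This is the update of \cite{ShenGu} with stepsize $\alpha/N$. The gradient step
is nonexpansive, and the proximal map is $(1-2\alpha\mu)^{-1}$-Lipschitz. Thus
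$\Pi$ is $2$-Lipschitz. Its fixed points are the critical points.

Let $\bt^+=\Pi(\bt)$. Then $\bg=(\bt-\bt^+)/\alpha-\nabla L(\bt)$ belongs to
$\partial P(\bt^+)$. Smoothness of $L$ gives
$D(\bt^+,\bt)\le\|\bt^+-\bt\|^2/(2\alpha)$. Expanding the squares, we obtain for
every $\bu$
\begin{equation}\label{prox}
f(\bt^+)\le f(\bu)-D(\bu,\bt)
+\frac{\|\bu-\bt\|^2-\|\bu-\bt^+\|^2}{2\alpha}+\Delta,
\end{equation}
where, by \eqref{p2},
\begin{equation}\label{defect}
\Delta:=P(\bt^+)+\bg\T(\bu-\bt^+)-P(\bu)\le\mu\|\bu-\bt^+\|^2 .
\end{equation}

\subsection{Proximal gradient descent}

\begin{theorem}\label{thm:pg}
Let $\bt_0={\bf 0}$ and $\bt_{k+1}=\Pi(\bt_k)$. On the event of
Lemma~\ref{lem:design}, the following hold for every labeling and every
regularizer satisfying \eqref{tuning}.
\begin{enumerate}
\item[(i)] For all $k\ge1$,
\[
f(\bt_k)\le C(\fs+\mu)+C(\alpha k)^{-1/3}.
\]
\item[(ii)] Under \eqref{threshold}, with $C_\ast$ large enough,
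\[
\|\bt_k-\bth\|^2\le(1+c\,\alpha\fs^3)^{-k}\|\bth\|^2,\qquad
f(\bt_{k+1})-\fs\le\frac{\|\bt_k-\bth\|^2}{2\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The two parts give $\lim_kf(\bt_k)\le\max\{\fs,C\mu^{1/3}\}$ for every labeling.
So one need not know $\fs$. If the observed limit exceeds $C\mu^{1/3}$, the
algorithm has found the global minimum.
\end{remark}

\begin{remark}
Part (i) also covers separable data, where a minimizer may not exist. At level
$\eps$ the iterates travel a distance of order $1/\eps$, so the bound in
\eqref{defect} is useless once $\eps^3<\mu$. The proof passes this point because
the motion is almost radial, and monotonicity of $F(t)/t$ controls the
nonconvexity in the radial direction.
\end{remark}

\begin{proof}
(i) Taking $\bu=\bt$ in \eqref{prox} shows that $f(\bt_k)$ is nonincreasing and
that $\|\bt_{k+1}-\bt_k\|\le2$.

Let $\phi=\fs+\mu$, and fix $\bt'$ with $f(\bt')\le\phi$. Let
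$C_3\phi\le\eps\le1$, where $C_3\ge8$ is chosen below. If
$\|\bt'\|\le C_1/\eps$, put $\bu=\bt'$. Otherwise let $\bu$ be $\bt'$ shortened
to length $C_1/\eps$. By Lemma~\ref{lem:scale},
\[
\|\bu\|\le C_1/\eps,\qquad P(\bu)\le\phi,\qquad f(\bu)\le\eps/4 .
\]
We claim that, for this $\bu$,
\begin{equation}\label{claim}
f(\bt^+)\le\eps,\quad\|\bt^+\|\le6C_1/\eps
\qquad\Longrightarrow\qquad\Delta\le C\phi ,
\end{equation}
where $C$ does not depend on $C_3$. If $\eps>1/C_2$, this follows from
\eqref{defect}. Otherwise let $a=\|\bt^+\|/\|\bu\|$ and $\bh=\bt^+-a\bu$.
Lemma~\ref{lem:align} gives $c\le a\le C$ and
$\|\bh\|\le C_2\eps\|\bt^+\|\le C$. Write $\Delta=\sum_j\Delta_j$.
\begin{itemize}
\item If $|h_j|<a|u_j|/2$, then $c|u_j|\le|\theta_j^+|\le C|u_j|$. By
\eqref{p3} and \eqref{p1},
\[
\Delta_j\le p(\theta_j^+)\Big(1+\frac{|u_j-\theta_j^+|}{|\theta_j^+|}\Big)
\le Cp(u_j).
\]
\item If $|h_j|\ge a|u_j|/2$, then $|u_j-\theta_j^+|\le C|h_j|$. By \eqref{p2},
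$\Delta_j\le C\mu h_j^2$.
\end{itemize}
Hence $\Delta\le CP(\bu)+C\mu\|\bh\|^2\le C\phi$, which proves \eqref{claim}.
We choose $C_3$ so that this bound is at most $\eps/8$.

Now suppose that some iterate satisfies
\begin{equation}\label{stage}
f(\bt_k)\le\eps,\qquad\|\bt_k\|\le3C_1/\eps .
\end{equation}
It lies within $4C_1/\eps$ of $\bu$. Whenever $\bt_j$, $j\ge k$, lies within this
distance, we have $\|\bt_{j+1}\|\le5C_1/\eps+2\le6C_1/\eps$. If
$f(\bt_{j+1})\le\eps/2$, then $\bt_{j+1}$ satisfies \eqref{stage} with $\eps/2$
in place of $\eps$. If not, \eqref{prox} and \eqref{claim} give
\[
\|\bt_{j+1}-\bu\|^2\le\|\bt_j-\bu\|^2-\alpha\eps/4 .
\]
So \eqref{stage} holds for $\eps/2$ after at most $C/(\alpha\eps^3)$ more steps.

The point $\bt_0$ satisfies \eqref{stage} with $\eps=1$. We halve $\eps$
repeatedly for as long as $\eps\ge C_3\phi$. The step counts form a geometric
series, so level $\eps/2$ is reached by time $C/(\alpha\eps^3)$. At time $k$, the
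current level $\eps$ therefore satisfies $\eps<C_3\phi$ or
$k<C/(\alpha\eps^3)$. This proves (i).

(ii) Let $\eps=\fs$ and $\bh_k=\bt_k-\bth$. Suppose that
$\|\bh_k\|\le\|\bth\|$, as is true for $k=0$. Then
$\|\bh_{k+1}\|\le2\|\bth\|\le B/\eps$. By \eqref{growth}, and by \eqref{prox}
with $\bu=\bth$,
\[
c_2\eps^3\|\bh_{k+1}\|^2\le f(\bt_{k+1})-\fs
\le\frac{\|\bh_k\|^2}{2\alpha}-\Big(\frac1{2\alpha}-\mu\Big)\|\bh_{k+1}\|^2 .
\]
For $C_\ast\ge2/c_2$ this gives
$(1+c_2\alpha\eps^3)\|\bh_{k+1}\|^2\le\|\bh_k\|^2$. Both claims follow by
induction.
\end{proof}

\subsection{Acceleration}

The accelerated method in \cite{ShenGu} starts from $\bt_0=\bo_1={\bf 0}$ and
$t_1=1$, and repeats
\begin{equation}\label{fista}
\bt_k=\Pi(\bo_k),\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad
\bo_{k+1}=\bt_k+\frac{t_k-1}{t_{k+1}}(\bt_k-\bt_{k-1}).
\end{equation}

\begin{theorem}\label{thm:acc}
In the setting of Theorem~\ref{thm:global}, with $C_\ast$ large enough, the
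iterates \eqref{fista} converge to $\bth$, and for all $k\ge1$
\[
f(\bt_k)-\fs\le\frac{4\|\bth\|^2}{\alpha(k+1)^2}.
\]
\end{theorem}

\begin{remark}
The bound for convex problems \cite{BT} has $2$ in place of $4$. No restart or
monotonicity test is used, and the momentum coefficient tends to one.
\end{remark}

\begin{proof}
Let $\eps=\fs$, $R=\|\bth\|\le B/(3\eps)$ and $n=1/(\alpha\eps^3)\ge1$. Put
\[
\delta_k=f(\bt_k)-\fs,\qquad\bd_k=\bt_k-\bt_{k-1},\qquad
\bz_k=\bt_{k-1}+t_k\bd_k,
\]
with $t_0=0$ and $\bz_0={\bf 0}$. For $k\ge1$ we have $(k+1)/2\le t_k\le k$,
$t_k(t_k-1)=t_{k-1}^2$, and
\begin{equation}\label{combos}
\bt_k=\Big(1-\frac1{t_k}\Big)\bt_{k-1}+\frac{\bz_k}{t_k},\qquad
\bo_k=\Big(1-\frac1{t_k}\Big)\bt_{k-1}+\frac{\bz_{k-1}}{t_k}.
\end{equation}
Define $\mathcal E_k=t_k^2\delta_k+\|\bz_k-\bth\|^2/(2\alpha)$, so that
$\mathcal E_0=R^2/(2\alpha)$.

Apply \eqref{prox} at $\bo_j$ twice: with $\bu=\bt_{j-1}$ and weight
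$t_{j-1}^2$, and with $\bu=\bth$ and weight $t_j$. Adding the two gives
\[
\mathcal E_j-\mathcal E_{j-1}\le
t_j\big[\mu\|\bt_j-\bth\|^2-D(\bth,\bo_j)\big]
+t_{j-1}^2\big[\mu\|\bd_j\|^2-D(\bt_{j-1},\bo_j)\big].
\]
We sum over $j\le k$, use $\|\bt_j-\bth\|\le2\|\bo_j-\bth\|$, and pair each
$\|\bd_j\|^2$ with the term $D(\bt_j,\bo_{j+1})$ of the next step. This yields
\begin{equation}\label{energy}
\mathcal E_k\le\frac{R^2}{2\alpha}+\sum_{j=1}^kU_j+\sum_{j=1}^{k-1}V_j
+\mu t_k^2\|\bd_k\|^2,
\end{equation}
where
\[
U_j=t_j\big[4\mu\|\bo_j-\bth\|^2-D(\bth,\bo_j)\big],\qquad
V_j=t_j^2\big[\mu\|\bd_j\|^2-D(\bt_j,\bo_{j+1})\big].
\]

We prove $\mathcal E_k\le R^2/\alpha$ by induction. Assume it for all $j<k$. By
\eqref{combos}, the points $\bz_j,\bt_j$ for $j<k$ and $\bo_j$ for $j\le k$ lie
within $\sqrt2R$ of $\bth$. Let $T$ be the set from the proof of
Theorem~\ref{thm:global}. For $1\le j<k$, using \eqref{growth},
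\begin{equation}\label{apriori}
t_j\|\bd_j\|\le3R,\qquad
\frac{\lambda\|(\bt_j)_{T^c}\|_1}4\le\delta_j\le\frac{4R^2}{\alpha j^2}
\le\frac{C\eps^2Rn}{j^2}.
\end{equation}

\emph{The terms $U_j$.} We always have $U_j\le8\mu R^2j$. For $j\ge3$, apply
Lemma~\ref{lem:curv} at $\bth$ with $\bv=\bo_j-\bth$, which has norm at most
$B/\eps$. If \eqref{cone} holds, then \eqref{D2} gives
$D(\bth,\bo_j)\ge c\eps^3\|\bv\|^2$, and so $U_j\le0$. If \eqref{cone} fails,
then \eqref{fista} and \eqref{apriori} give
\[
\|\bv\|\le\frac\lambda{c_1\eps^2}
\big(2\|(\bt_{j-1})_{T^c}\|_1+\|(\bt_{j-2})_{T^c}\|_1\big)\le\frac{CRn}{j^2}.
\]
In all cases $U_j\le C\mu R^2\min\{j,\,n^2/j^3\}$.

\emph{The terms $V_j$.} We always have $V_j\le9\mu R^2$. Let $j\ge C_4n$, with
$C_4\ge2$ so large that \eqref{apriori} gives $\delta_j\le\eps$. Then
$P(\bt_j)\le2\eps$ and $\|\bt_j\|\le3R\le B/\eps$. So Lemma~\ref{lem:curv}
applies at $\bt_j$ to $\bv=\bo_{j+1}-\bt_j$, which is $\bd_j$ times a number in
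$[1/4,1]$. If \eqref{cone} holds, then $V_j\le0$ by \eqref{D2}. If it fails, then
$\|\bd_j\|\le CRn/j^2$ by \eqref{apriori}. In all cases
$V_j\le C\mu R^2\min\{1,\,n^2/j^2\}$.

Each of the two sums in \eqref{energy} is therefore at most $C\mu R^2n$, and
$\mu n\le1/(C_\ast\alpha)$. The last term of \eqref{energy} satisfies
\[
\mu\|\bz_k-\bt_{k-1}\|^2\le4\alpha\mu\,\mathcal E_k+4\mu R^2 .
\]
Since $\alpha\mu\le1/C_\ast$, we conclude that
\[
\Big(1-\frac4{C_\ast}\Big)\mathcal E_k
\le\Big(\frac12+\frac C{C_\ast}\Big)\frac{R^2}\alpha .
\]
For large $C_\ast$ this completes the induction. The bound on $\delta_k$ follows,
and \eqref{growth} gives $\bt_k\to\bth$.
\end{proof}

\section{The minimax concave penalty and iterative firm-shrinkage}
\label{sec:specific}

In this section $p(t)=\lambda|t|-\mu t^2$ for $|t|\le\tau$, and
$p(t)=\mu\tau^2=\lambda^2/(4\mu)$ otherwise. Its proximal map is firm shrinkage.
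This map is nondecreasing, sends entries of magnitude at most $\alpha\lambda$ to
zero, and keeps entries of magnitude at least $\tau$. The methods of
section~\ref{sec:method} become the two iterative firm-shrinkage algorithms of
\cite{ShenGu}.

\subsection{Oracle property}

We first show that the nonconvexity allowed by \eqref{threshold} is enough to
remove the shrinkage bias completely.

\begin{theorem}\label{thm:oracle}
Let $\bx$ be a centered Gaussian vector satisfying Assumption~\ref{ass}. Let the
labels be drawn independently with $\Pr(y_i=1\mid\bx_i)=\sigma(\bx_i\T\bt^\circ)$,
where $\|\bt^\circ\|\le r$ and the support $S$ of $\bt^\circ$ has size $K\ge1$.
There is $\mu_0(\kappa,r)>0$ with the following property. Suppose that
\eqref{tuning} holds and
\[
N\lambda^2\ge A\log(ed),\qquad\mu\le\mu_0,\qquad
\min_{j\in S}|\theta^\circ_j|\ge\lambda/\mu .
\]
Then, with probability at least $1-C/d$, the maximum likelihood estimator
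$\bt^{\rm or}$ restricted to $S$ is the unique global minimizer of \eqref{main},
and both algorithms converge to it.
\end{theorem}

\begin{remark}
For fixed $r$ and coefficients of order $K^{-1/2}$, these conditions can be met
with $N$ of order $K\log d$.
\end{remark}

\begin{proof}
Here $C_r$ denotes constants depending on $\kappa$ and $r$. The hypotheses give
$K\lambda^2\le r^2\mu^2$, so $K\log(ed)/N\le r^2\mu^2/A$.

Suppose that $f(\bt)\le\eps_0$ for a small constant $\eps_0$. As in
Lemma~\ref{lem:align}, $\bt^\sharp$ misclassifies at most $9\eps_0N$ samples,
and it has at most $2M\eps_0/\lambda^2$ nonzero entries. Apply \eqref{vc} to the
error sets of sparse linear classifiers. For large $A$, it shows that the test
error of $\bt^\sharp$ is at most $C\eps_0$. This error is at least the Bayes
error $\E\sigma(-|\bx\T\bt^\circ|)\ge1/C_r$. Hence $\fs\ge1/C_r$.

For small $\mu_0$, condition \eqref{threshold} follows, and so does
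$c_\ast\fs^4/\mu\ge\log2+r^2\mu/4$. The right side bounds $f(\bt^{\rm or})$. By
Theorems~\ref{thm:global}--\ref{thm:acc}, it remains to show that $\bt^{\rm or}$
exists and is critical.

By \cite[Theorem 1]{CLM}, if $N\ge C_r(K+\log d)$, then with probability at least
$1-1/d$ the estimator $\bt^{\rm or}$ exists and has excess logistic risk at most
$C(K+\log d)/N$. The risk is convex, and it is strongly convex near $\bt^\circ$.
So
\[
\|\bt^{\rm or}-\bt^\circ\|\le C_r\sqrt{(K+\log d)/N}.
\]
Let $\Sigma$ be the covariance of $\bx_S$, and write
$\bt^{\rm or}=a\bt^\circ+\Sigma^{-1/2}\bw$ with
$\bw\perp\Sigma^{1/2}\bt^\circ$. Since $\|\bt^\circ\|\ge\sqrt K\lambda/\mu$, we
have $|a-1|\le C_r\mu$. The law of $\bw$ is invariant under orthogonal maps that
fix $\Sigma^{1/2}\bt^\circ$. By concentration on the sphere, with probability at
least $1-C/d$,
\[
\|\Sigma^{-1/2}\bw\|_\infty\le C\|\bw\|\min\big\{1,\sqrt{(\log d)/K}\big\}
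\le C_r\lambda .
\]
Thus $|\theta^{\rm or}_j-\theta^\circ_j|\le C_r\mu|\theta^\circ_j|$ on $S$. So
$|\theta^{\rm or}_j|>\tau$, and both $p'$ and $\nabla L$ vanish in these
coordinates.

For $j\notin S$, feature $j$ is a linear function of $\bx_S$ plus a centered
Gaussian variable independent of $(\bx_S,y)$. The linear part contributes nothing
to $\nabla L(\bt^{\rm or})_j$, because $\nabla L(\bt^{\rm or})_S={\bf 0}$. The
rest is conditionally Gaussian with variance at most $C/N$. By a union bound, all
these gradient entries have magnitude below $\lambda$ with probability at least
$1-1/d$.
\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
There are instances of each of the following kinds. They satisfy
Assumption~\ref{ass} with an absolute constant $\kappa$, and they satisfy
\eqref{tuning}. The conclusions hold with probability tending to one as
$d=N\to\infty$, with $\lambda$ and $\mu$ fixed.
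\begin{enumerate}
\item[(i)] For every small $\phi$ and every $\mu\le c\phi^3$, we have
$c\phi\le\fs\le C\phi$, and there is a strict local minimum that is not global
and has value at most $C\fs^4/\mu$.
\item[(ii)] For every small $\mu$, we have $\fs\ge c\mu^{1/3}$, and proximal
gradient descent from $\bf 0$ has $f(\bt_k)\ge1.1\fs$ for all $k$.
\item[(iii)] For every $\mu\le1/4$ and $\eta>0$, we have $\fs\le\eta$, and
proximal gradient descent from $\bf 0$ with $\alpha=1/4$ has
$f(\bt_k)\ge\mu/256$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\be_j$ be the coordinate vectors. In each example the labels depend on a
fixed finite set of features, and the other features are independent standard
Gaussians. For $\bt$ supported on the finite set, each other gradient entry is
conditionally Gaussian with variance at most $1/N$, and it is $C$-Lipschitz in
$\bt$ by (a). A net and a union bound show that these entries tend to zero
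uniformly on bounded sets. So bounded iterates never activate the other features.

(i) Take standard Gaussian features, and let $b_i$ be the sign of the first
feature, except that $b_1$ is flipped. On compact sets, $L(t\be_1)$ and its
derivative converge to those of $q(t)=\E\ell(t|G|)$, where $G$ is standard
Gaussian. A change of variables shows that, as $t\to\infty$,
\[
q(t)\sim q_0/t,\qquad q'(t)\sim-q_0/t^2,\qquad
q_0=\sqrt{2/\pi}\,\pi^2/12 .
\]
Let $\lambda$ be small and $\mu\le\lambda^{3/2}$. Taking $t=\lambda^{-1/2}$ gives
$\fs\le C\sqrt\lambda$. Conversely, suppose that $f(\bt)\le\eps$ with
$\mu\le\eps\le1/C_2$. By \eqref{p1} and Lemma~\ref{lem:align},
\[
\eps\ge\frac\lambda2\min\{\|\bt\|,\tau\}
\ge\min\Big\{\frac\lambda{2C_2\eps},\frac{\lambda^2}{4\mu}\Big\}.
\]
This is false for $\eps=c\sqrt\lambda$. Hence
\begin{equation}\label{order}
c\sqrt\lambda\le\fs\le C\sqrt\lambda .
\end{equation}

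Because of the flipped label, $L(t\be_1)$ has a finite minimizer $t_N$. Since
$q'<0$ and $q(\infty)=0$, we have $t_N\to\infty$ and $L(t_N\be_1)\to0$. By (a),
each gradient entry at $t_N\be_1$ has magnitude at most
$\sqrt{\kappa_1L(t_N\be_1)}<\lambda$. So $t_N\be_1$ is a strict local minimum of
$f$, with value $\lambda^2/(4\mu)+o(1)$. Now take $\lambda=\phi^2$ and use
\eqref{order}.

(ii) Use the same data, and put
\[
\bar t=(q_0/\mu)^{1/3},\qquad\psi=q_0/\bar t=\mu\bar t^{\,2},\qquad
\lambda=\tfrac{13}4\mu\bar t .
\]
Then $\mu\le\lambda^{3/2}$, so $\fs\ge c\mu^{1/3}$ by \eqref{order}. The point
$t_N\be_1$ shows that $\fs\le\frac{169}{64}\psi+o(1)\le2.65\psi$.

We have $\bar t<\tau$ and $p'(\bar t)=\frac54q_0/\bar t^{\,2}$. So
$(q+p)'(\bar t)>0$ for small $\mu$. On the first axis the update is a
nondecreasing map. It sends $0$ to a nonnegative number and $\bar t$ to a number
at most $\bar t$. Hence all iterates are $t\be_1$ with $0\le t\le\bar t$.

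On this interval $p(t)\ge\frac94\psi t/\bar t$, and
$q_0/t+\frac94\psi t/\bar t\ge3\psi$. Since $q(t)\sim q_0/t$ and $\psi\to0$ as
$\mu\to0$, we get $f(\bt_k)\ge2.95\psi>1.1\fs$ for small $\mu$ and large $N$.

(iii) Let $\bw=n^{-1/2}(\be_2+\cdots+\be_{n+1})$ and
$\bx={\bf G}+\sign(G_1)\bw$, where $\bf G$ is standard Gaussian. The density of
$\bx$ lies between absolute multiples of two centered Gaussian densities with
covariance eigenvalues in $[1/2,2]$. So Assumption~\ref{ass} holds uniformly in
$n$. Also $\|{\bf X}\|\le(3+o(1))\sqrt N$, so $\alpha=1/4$ is allowed.

Let $U=|G_1|$ and $V=\sign(G_1)\bw\T\bx$. These are independent, and
$V\sim\mathcal N(1,1)$. Let $b=\sign(G_1)$, flipped with a small probability
$\nu$ when $V<0$. With $Z=\rho U+hV$, the expected loss at $\rho\be_1+h\bw$ is
\[
\mathcal R(\rho,h)=\E\ell(Z)+\nu\,\E[Z{\bf 1}_{V<0}],
\]
and its gradient lies in the span of $\be_1$ and $\bw$. For $\rho,h\ge0$,
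\begin{align*}
-\partial_h\mathcal R&\ge\E[V\sigma(-Z)]=\E[\sigma(-Z)-h\sigma'(Z)]>0
&&\mbox{if }h\le1,\\
-\partial_\rho\mathcal R&\ge\E\big[U(\sigma(-U)-\nu){\bf 1}_{V<0}\big]>0
&&\mbox{if }\rho\le1.
\end{align*}
The equality is Gaussian integration by parts. Both derivatives have magnitude at
most $2$.

Run unpenalized gradient descent on the expected loss from $\bf 0$. The first
step gives $\rho,h\ge1/12$. Afterwards each of $\rho,h$ increases while it is at
most $1$, and otherwise decreases by at most $1/2$. So $\rho,h\ge1/12$ for all
$k\ge1$. The expected loss on the first $n+1$ coordinates is strictly convex and
coercive, so these iterates converge to its minimizer.

Now run gradient descent on $L$, restricted to these coordinates. As
$N\to\infty$, any fixed number of its iterates converge to the population
iterates, and the restricted minimizer of $L$ converges to the population
minimizer. The distance of the iterates to the restricted minimizer is
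nonincreasing. Hence, with probability tending to one, all iterates with $k\ge1$
stay in a fixed bounded set, and their $n+1$ entries exceed $1/(16\sqrt n)$.

Choose $\tau=1/(16\sqrt n)$, that is, $\lambda=\mu/(8\sqrt n)$. Firm shrinkage
then keeps these entries and sets all others to zero. So this sequence is the
proximal gradient sequence, and $f(\bt_k)\ge n\mu\tau^2=\mu/256$. On the other
hand,
\[
\fs\le f(\nu^{-1/2}\be_1)\le C\sqrt\nu+\mu\tau^2+o(1),
\]
which is below $\eta$ for small $\nu$ and large $n$.
\end{proof}

\section{Conclusion and future work}

For well-conditioned random features and arbitrary labels, the behavior of
proximal gradient descent on \eqref{main} is controlled by $\fs$ and $\mu$. When
$\fs\ge C\mu^{1/3}$, the method and its acceleration find the exact global
minimizer. When $\fs\ge\mu$, the unaccelerated method is optimal within a
constant factor, and below that it reaches $O(\mu)$. Neither threshold can be
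lowered by more than a constant factor.

We have not optimized the constants. Our proofs do not cover discrete features,
values of $\lambda$ below \eqref{tuning}, or the larger stepsizes permitted in
\cite{ShenGu}. We also do not know whether the accelerated method satisfies the
bound $O(\fs+\mu)$, or whether the additive term $\mu$ can be reduced for
Gaussian features.

\end{document}
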